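# Hardness of Min-Sum and Ward Clustering for Pyramidal Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several criterion functions, the clustering problem with a pyramidal (Robinson) dissimilarity has a convex solution, which dynamic programming finds in polynomial time. We prove that criteria based on sums of pairwise dissimilarities remain hard. With weights given in binary and a fixed number $k\ge3$ of clusters, min-sum clustering of a pyramidal dissimilarity is NP-hard to approximate even within an exponential factor. With unit weights and fixed $k\ge2$, it is strongly NP-hard, as are its normalized and min-max versions and Ward clustering in unbounded dimension. For $k\ge3$ none of these problems can be solved in time $2^{o(n)}$, assuming the Exponential Time Hypothesis. For unit weights and fixed $k$ we give a polynomial approximation scheme whose clusterings consist of $O(\varepsilon^{-1}\log n)$ intervals. For min-sum clustering into two clusters this number is asymptotically optimal.

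**Key Words.** Pyramidal dissimilarity, Robinson matrix, Convex clustering, Maximum cut, Ward criterion, NP-hardness, Approximation scheme.

**1. Introduction.** The starting point of this paper is the work of Batagelj *et al.* [3]. They proved that, for pyramidal dissimilarities, the diameter criteria and the sum of dissimilarities to representatives have convex optimal clusterings. For these criteria the exponential recursion of Jensen [9] can be replaced by a polynomial algorithm of Fisher's type [7]. They also gave an example in which the min-sum criterion has no convex solution.

Such an example does not exclude another efficient method. On the real line, for instance, min-sum clustering always has a nested solution [4]. Our main contribution is to show that, unless P = NP, no such method exists for pyramidal dissimilarities (Theorems 1–3). We then determine how far from convex a nearly optimal clustering has to be (Theorems 4 and 5).

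For arbitrary dissimilarities, min-sum clustering into three clusters cannot be approximated [14]. For metrics it has an approximation scheme when the number of clusters is fixed [6]. Ward clustering of arbitrary points into two clusters is NP-hard [1]. The closest results for ordered data concern the quadratic assignment problem. Laurent and Seminaroti [12] solved it for a Robinson similarity and a Robinson dissimilarity when one of them is a Toeplitz matrix. Lafond *et al.* [11] proved it NP-complete without the Toeplitz condition, with both matrices in the input. Çela *et al.* [5, Lemma 3.8] proved that bisection is NP-hard for monotone matrices, by adding a sum matrix to an adjacency matrix. We use their device in Section 4. It does not suffice by itself, because the rows of a pyramidal matrix decrease up to the diagonal and then increase. We know of no earlier hardness result for our problems with a pyramidal dissimilarity and a fixed number of clusters.

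Our notation follows [3]:

- $E$ is a set of $n$ units with a given linear ordering $\preceq$.
- $w(X)$ is the weight of the unit $X$, a positive integer, and $w(C)=\sum_{X\in C}w(X)$.
- $d$ is a dissimilarity: it is nonnegative, symmetric, and zero on the diagonal.
- $P_k$ is the set of partitions $\mathbf C$ of $E$ into $k$ nonempty clusters.
- $(P_k,P)$ is the problem of minimizing a criterion function $P$ over $P_k$, and $\min(P_k,P)$ is its optimal value.

We call $d$ *pyramidal* if
$$X\preceq Y\preceq Z\quad\Rightarrow\quad \max(d(X,Y),d(Y,Z))\le d(X,Z).$$
Nonnegative combinations of pyramidal dissimilarities are pyramidal. A *run* of a clustering is a maximal interval of $E$ contained in one cluster. A clustering in $P_k$ is *convex* if it has exactly $k$ runs.

The Exponential Time Hypothesis (ETH) excludes algorithms for 3-SAT that are subexponential in the number of variables. We start from two NP-hard problems: NOT-ALL-EQUAL 3-SAT and MAX-CUT in multigraphs. By the sparsification lemma [8] and the usual linear reductions [13, Chapter 9], ETH implies that neither can be solved in time $2^{o(s)}$. Here $s$ is the number of variables and clauses, or of vertices and edges. In exponential time bounds we omit factors polynomial in the length of the input.

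**2. Criterion Functions.** Put
$$D(C)=\sum_{X,Y\in C}w(X)\,w(Y)\,d(X,Y),$$
where the sum is over ordered pairs. We consider two of the cluster errors of [3]:
$$S:\quad p(C)=D(C),\qquad\qquad \bar S:\quad p(C)=D(C)/w(C).$$
Adding the errors of all clusters gives the criteria $SS$ (*min-sum*) and $S\bar S$. Taking the largest error gives $MS$ and $M\bar S$. We call these four the *pairwise criteria*. An instance is *unweighted* if $w\equiv1$.

For a function $h$ on pairs we write $h(A,B)=\sum_{X\in A,\,Y\in B}h(X,Y)$. The first lemma lets us confine the reductions to two or three clusters.

LEMMA 1. *Let $d$ be pyramidal and $k\le n$. Append to $E$ a last unit $Z$ of weight 1, with $d(X,Z)=\Lambda>D(E)$ for all $X\in E$. The new dissimilarity is pyramidal. For each pairwise criterion, its optimal value with $k+1$ clusters equals the old optimal value with $k$ clusters.*

PROOF. Pyramidality holds because $\Lambda\ge\max d$. Clusterings containing the cluster $\{Z\}$ correspond to the old clusterings and have the same values, which are at most $D(E)$. Any other cluster $C\ni Z$ has $p(C)\ge2\Lambda(w(C)-1)/w(C)\ge\Lambda$. □

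**3. Weighted Units.** Weights which decrease away from a point of the ordering can cancel the growth of a pyramidal dissimilarity. Call a graph *admissible* if its vertices are divided into a triangle $K=\{z_1,z_2,z_3\}$ and two independent sets $U$ and $V$, with no edge between $K$ and $V$.

LEMMA 2. *Let $G$ be an admissible graph with $n$ vertices, let $\lambda\ge2$ be an integer, and put $t=n+4$. There are an ordering, weights, and an integer pyramidal dissimilarity on the vertices of $G$ such that*
$$w(X)w(Y)d(X,Y)\ \begin{cases}\ge\lambda^{2t+1}&\text{if $XY$ is an edge},\\ \le\lambda^{2t}&\text{otherwise}.\end{cases}$$
*They can be computed in time polynomial in $n$ and $\log\lambda$.*

PROOF. Number the vertices of $U$ and $V$, and use the ordering
$$\cdots\prec u_2\prec u_1\prec z_1\prec z_2\prec z_3\prec v_1\prec v_2\prec\cdots.$$
Put $e(z_i)=i$, $e(u_i)=e(v_i)=4+i$, and $w(X)=\lambda^{t-e(X)}$. Let $a(X,Y)$ be 1 on edges and 0 elsewhere. For distinct units define
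$$d(X,Y)=\begin{cases}\lambda^{e(X)+e(Y)+a(X,Y)}&\text{if exactly one of $X,Y$ is in $U$},\\ \lambda^6&\text{otherwise}.\end{cases}$$
The exponent in the first line is at least 6. When one of its two units moves one step away from the other, $e$ grows by at least 1 and $a$ falls by at most 1. Hence $d$ is pyramidal.

For pairs in the first line the product $w(X)w(Y)d(X,Y)$ is $\lambda^{2t+a(X,Y)}$. For the other pairs it is $\lambda^{2t+6-e(X)-e(Y)}$. Among these, the edges are exactly the pairs within $K$, which have $e(X)+e(Y)\le5$. The remaining pairs have $e(X)+e(Y)\ge6$. □

The colouring argument below is a variant of the hardness of extending a partial 3-colouring of a bipartite graph [10]. We give it in full because only $U$ may have neighbours in $K$.

THEOREM 1. *Fix integers $k\ge3$ and $c\ge1$. For pyramidal dissimilarities and weights given in binary, it is NP-hard to approximate $(P_k,SS)$ or $(P_k,MS)$ within the factor $2^{n^c}$. Under ETH this cannot be done in time $2^{o(n)}$.*

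PROOF. From an instance of NOT-ALL-EQUAL 3-SAT we build an admissible graph. Colours and indices are taken modulo 3, and the colour of $z_i$ is called $i$.

For $i=1,2,3$, the set $U$ contains a vertex $(\ell,i)$ for each literal $\ell$, and also vertices $(0,i)$ and $(1,i)$. These vertices have *type* $i$ and are joined to $z_{i+2}$. In a proper 3-colouring each of them has a colour $i+b$ with $b\in\{0,1\}$, and we call $b$ its *value*. We also join $(0,i)$ to $z_{i+1}$ and $(1,i)$ to $z_i$, which forces their values to be 0 and 1.

A *test* is a vertex of $V$ joined to one vertex of each type. Let their values be $b_1,b_2,b_3$. If the values are equal, the three neighbours use all the colours. Otherwise $b_i=1$ and $b_{i+1}=0$ for some $i$, and two neighbours have the same colour. So a test can be coloured exactly when its three values are not all equal. We introduce the following tests:

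(a) For each variable $x$, each permutation $(i,j,l)$ of the types, and each $b\in\{0,1\}$, a test on $(x,i)$, $(\bar x,j)$, $(b,l)$.

(b) For each clause $(\ell_1,\ell_2,\ell_3)$, a test on $(\ell_1,1)$, $(\ell_2,2)$, $(\ell_3,3)$.

The tests (a) say that $(x,i)$ and $(\bar x,j)$ have different values whenever $i\ne j$. Equivalently, the three copies of $x$ have one value and the three copies of $\bar x$ have the other. Hence the graph is 3-colourable if and only if the formula has a not-all-equal assignment. Its number $n$ of vertices is linear in the number of variables and clauses.

Apply Lemma 2 with $\lambda=n^22^{(n+k)^c}+1$. If the graph is 3-colourable, its colour classes form a clustering of value at most $n^2\lambda^{2t}$ for both criteria. Otherwise every clustering in $P_3$ has an edge inside a cluster, and its value is at least $\lambda^{2t+1}$. Applying Lemma 1 $k-3$ times preserves these bounds, and their ratio exceeds $2^{(n+k)^c}$. □

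**4. Unweighted Units.** Without weights we cancel the growth of the dissimilarity additively. This requires control over the sizes of the clusters. We obtain it, for all four criteria at once, by doubling the units and adding $k$ new ones.

Let $k\in\{2,3\}$, and let $h$ be an integer pyramidal dissimilarity on an ordered set $T$ of $kN$ elements, where $N$ is even if $k=3$. A partition $(A_1,\dots,A_k)$ of $T$ is *balanced* if every class has $N$ elements and, when $k=3$, $A_1$ lies in the first half of $T$ and $A_3$ in the second half. In that case $A_2$ has $N/2$ elements in each half. Taking minima over balanced partitions, put
$$\sigma(h)=\min\sum_i h(A_i,A_i),\qquad \mu(h)=\min\max_i h(A_i,A_i).$$

LEMMA 3. *One can construct in polynomial time an unweighted instance with $n=k(2N+1)$ units and an integer pyramidal dissimilarity, bounded by a polynomial in $n$ and $\max h$, such that:*

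(a) *$\sigma(h)$ can be computed in polynomial time from either of $\min(P_k,SS)$ and $\min(P_k,S\bar S)$;*

(b) *if $k=2$, then $\mu(h)$ can be computed in polynomial time from either of $\min(P_2,MS)$ and $\min(P_2,M\bar S)$.*

PROOF. Replace every element of $T$ by two consecutive units, called *twins*. Add $k$ *poles*: $Z_1$ at the beginning, $Z_k$ at the end and, if $k=3$, $Z_2$ between the two halves. The twins inherit $h$ from $T$, and we put $h=0$ on pairs containing a pole. Let $H=1+\max h$.

For $X\prec Y$ let $\nu(X,Y)$ be the number of poles in the closed interval $[X,Y]$. Define two dissimilarities by
$$d_0(X,Y)=\begin{cases}0&\text{if $X,Y$ are twins},\\ n^3&\text{if }\nu(X,Y)\ge2,\\ 1&\text{otherwise},\end{cases}\qquad d_1(X,Y)=h(X,Y)+H\nu(X,Y).$$
Clearly $d_0$ is pyramidal. To check $d_1$, enlarge the interval $[X,Y]$. If it gains a pole, the second term grows by more than $h$ can fall. If it gains no pole, then either a pole is an endpoint of both intervals, and $h$ stays zero, or neither new endpoint is a pole, and $h$ does not decrease. So $d_1$ is pyramidal. Also $d_1\le4H$.

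A balanced partition gives a clustering in which $C_i$ consists of $Z_i$ and the twins representing $A_i$. Call these clusterings *regular*. Let $P$ be a pairwise criterion and let $P^0$ be its value for $d_0$. We claim that the minimizers of $P^0$ are exactly the regular clusterings.

A regular clustering has $P^0\le n^2$, whereas a cluster containing a pair with $\nu\ge2$ has error at least $2n^2$. So in a minimizer every cluster contains exactly one pole. For $k=3$, moreover, the cluster of $Z_1$ precedes $Z_2$ and the cluster of $Z_3$ follows it. A cluster $C$ with $s$ units then contains at most $(s-1)/2$ pairs of twins, and therefore
$$d_0(C,C)\ge s(s-1)-(s-1)=(s-1)^2.$$
Equality holds if and only if $C$ separates no twins. The functions $(s-1)^2$ and $(s-1)^2/s$ are both strictly increasing and strictly convex for $s\ge1$. Hence the sum of the errors, and also their maximum, is least exactly when all clusters have $2N+1$ units and no twins are separated. This proves the claim.

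The values of $P^0$ are fractions with denominators at most $n^3$, and the least one has denominator at most $n$. Any other value thus exceeds it by at least $n^{-4}$. Take
$$d=\Lambda d_0+d_1,\qquad \Lambda=5Hn^6.$$
For this dissimilarity $\Lambda P^0\le P\le\Lambda P^0+4Hn^2$, so every optimal clustering is regular. In a regular clustering all clusters have $2N+1$ units, and
$$d(C_i,C_i)=\gamma_i+4h(A_i,A_i).$$
Here $\gamma_i$ is the contribution of $\Lambda d_0+H\nu$. It is the same for all regular clusterings and can be computed from any of them. This proves (a). For $k=2$ we have $\gamma_1=\gamma_2$, which proves (b). □

Next we express MAX-CUT as a bilinear problem, in the spirit of Alon and Naor [2]. Take a multigraph with $m\ge2$ vertices, Laplacian matrix $Q$, and maximum cut $\kappa>0$. Put $c=\max|Q_{ij}|$. Let $U=\{u_1,\dots,u_{2m}\}$ and $V=\{v_1,\dots,v_{2m}\}$. With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, put
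$$a(u_{2i-1})=a(v_{2i})=e_i,\qquad a(u_{2i})=a(v_{2i-1})=-e_i,$$
$$g(u,v)=c-a(u)^{\mathsf T}Q\,a(v)\in[0,2c].$$
Let $\iota(u_i)=\iota(v_i)=i$, and extend $\iota$ additively to sets. A *selection* is a pair of $m$-element sets $U'\subset U$, $V'\subset V$. Their complements are denoted by $U''$ and $V''$.

LEMMA 4. *Every selection satisfies $g(U',V')=g(U'',V'')\ge g^*$, where $g^*=cm^2-4\kappa$. The value $g^*$ is attained by a selection with*
$$u_{2m}\notin U',\qquad v_{2m-1}\notin V',\qquad \iota(U'\cup V')=\iota(U''\cup V'').$$

PROOF. Let $x$ and $y$ be the sums of $a$ over $U'$ and $V'$. Then $x,y\in[-1,1]^m$ and $g(U',V')=cm^2-x^{\mathsf T}Qy$. Passing to complements changes the signs of both $x$ and $y$.

Since $Q$ is positive semidefinite, $2x^{\mathsf T}Qy\le x^{\mathsf T}Qx+y^{\mathsf T}Qy$. The convex function $x^{\mathsf T}Qx$ attains its maximum over the cube at a vertex, and this maximum is $4\kappa$. This gives the inequality.

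For equality take $x=y\in\{-1,1\}^m$ describing a maximum cut, with $x_m=1$. For each $i$ the corresponding selection contains either $u_{2i-1},v_{2i}$ or $u_{2i},v_{2i-1}$, and both pairs have index sum $4i-1$. □

Order $U\cup V$ by $u_{2m}\prec\cdots\prec u_1\prec v_1\prec\cdots\prec v_{2m}$. Let $f$ be zero within $U$ and within $V$, and put
$$f(u,v)=2c\,(\iota(u)+\iota(v))+g(u,v).\tag{1}$$
Since $0\le g\le2c$, the dissimilarity $f$ is pyramidal. For every selection,
$$f(U',V')=2cm\,\iota(U'\cup V')+g(U',V'),\tag{2}$$
$$f(U',V')+f(U'',V'')=2cm\,\iota(U\cup V)+2g(U',V').\tag{3}$$

THEOREM 2. *For each fixed $k\ge2$ and each pairwise criterion $P$, the problem $(P_k,P)$ is strongly NP-hard on unweighted instances with a pyramidal dissimilarity. Under ETH, on these instances:*

(a) *$MS$ and $M\bar S$ with $k\ge2$ cannot be minimized in time $2^{o(n)}$;*

(b) *$SS$ and $S\bar S$ with $k=2$ cannot be minimized in time $2^{o(\sqrt n)}$;*

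(c) *$SS$ and $S\bar S$ with $k\ge3$ cannot be minimized in time $2^{o(n)}$.*

PROOF. In each case we give an ordered set $T$, an integer pyramidal dissimilarity $h_0$, and a division of $T$ into intervals called *blocks*. Let $\beta$ be 0 within a block and 1 between different blocks. Then
$$h=h_0+(1+h_0(T,T))\,\beta$$
is pyramidal. A balanced partition attaining $\sigma(h)$ must attain $\sigma(\beta)$, and one attaining $\mu(h)$ must attain $\mu(\beta)$. For a class $A$ with $N$ elements,
$$\beta(A,A)=N^2-\sum_{\text{blocks }B}|A\cap B|^2.\tag{4}$$
Thus, if some balanced partition splits no block, the partitions attaining $\sigma(\beta)$ are exactly those that split no block. Below, "const" denotes explicitly computable numbers that do not depend on the partition.

*Case (a), $k=2$.* Let $T=U\cup V$, $N=2m$, and $h_0=f$. The set $V$ is one block, and the other blocks are singletons. By (4), a class with $s$ elements of $V$ has
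$$\beta(A,A)=N^2-N-s(s-1).$$
The other class has $2m-s$ elements of $V$. Since $m\ge2$, the larger of the two values is least exactly when $s=m$. So the classes are $U'\cup V'$ and $U''\cup V''$ for a selection, and they have equal values of $\beta$.

By (3), the mean of $h(A_1,A_1)$ and $h(A_2,A_2)$ is $\text{const}+2g(U',V')$. By (2), these two numbers are equal for the optimal selection of Lemma 4. Hence $\mu(h)=\text{const}+2g^*$.

*Case (b).* Put $q=2m+1$. Obtain $T$ from $U\cup V$ by replacing each element of $V$ by a block of $q$ copies, and let $h_0$ be inherited from $f$. The elements of $U$ are singleton blocks, and $N=m+qm$.

Suppose a class consists of $r$ elements of $U$ and $s$ whole blocks of copies. Then $r+qs=m+qm$ and $0\le r<q$, so $r=s=m$. The balanced partitions that split no block therefore correspond to the selections. By (3), $\sigma(h)=\text{const}+4qg^*$.

*Case (c), $k=3$.* Put $U_0=U\setminus\{u_{2m}\}$ and $V_0=V\setminus\{v_{2m-1}\}$. Let $T$ consist of $U_0,W,W',V_0$ in this order, where $W$ and $W'$ are blocks of $m+1$ new elements. The other blocks are singletons. Each half of $T$ has $3m$ elements, and $N=2m$.

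Put $\iota=0$ on the new elements and $g=0$ on pairs containing one of them. Then (1) defines $f$ for all pairs from different halves. On these pairs let $h_0=(m+1)f$. Further, let
$$h_0(u,X)=2cm\,\iota(u)\quad(u\in U_0,\ X\in W),\qquad h_0(X,v)=2cm\,\iota(v)\quad(X\in W',\ v\in V_0),$$
and let $h_0=0$ on all remaining pairs.

To the left of an element $u\in U_0$ its row is zero. To the right the row takes the values $0$, $2cm\,\iota(u)$, $2c(m+1)\iota(u)$, and then the nondecreasing values $(m+1)f(u,v)\ge2c(m+1)\iota(u)$. The row of an element of $W$ is zero on $W\cup W'$ and grows with $\iota$ on each side. The rows of the second half are treated symmetrically. Hence $h_0$ is pyramidal.

In a balanced partition $A_2$ has only $m$ elements in each half. So no block is split exactly when
$$A_1=(U_0\setminus U')\cup W,\qquad A_2=U'\cup V',\qquad A_3=W'\cup(V_0\setminus V')$$
for a selection with $U'\subset U_0$ and $V'\subset V_0$. By (2),
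$$\begin{aligned}\tfrac12\sum_i h_0(A_i,A_i)&=2cm(m+1)\bigl(\iota(U_0\setminus U')+\iota(V_0\setminus V')\bigr)+(m+1)f(U',V')\\&=2cm(m+1)\,\iota(U_0\cup V_0)+(m+1)\,g(U',V').\end{aligned}$$
The optimal selection of Lemma 4 avoids the two deleted elements. Therefore $\sigma(h)=\text{const}+2(m+1)g^*$.

In all three cases Lemma 3 gives an unweighted instance whose optimal value determines $g^*$, and hence $\kappa$. Its dissimilarities are integers bounded by a polynomial in the size of the multigraph. The number of units is $8m+2$ in Case (a), $O(m^2)$ in Case (b), and $12m+3$ in Case (c). Lemma 1 extends the conclusions to larger $k$. □

Minimizing $SS$ over $P_2$ is the same as maximizing the total dissimilarity between the two clusters. Thus MAX-CUT is strongly NP-hard when the edge weights form a Robinson dissimilarity matrix.

For points of a Euclidean space, the *Ward criterion* ($k$-means) is the sum of squared distances from the points to the centres of gravity of their clusters. It is a criterion with representatives. For such criteria, Theorem 3 of [3] gives a convex solution if the dissimilarity is pyramidal on the units *and the representatives*. The next theorem shows that the condition on representatives cannot be dropped.

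THEOREM 3. *For each fixed $k\ge2$, minimizing the Ward criterion is NP-hard for ordered sets of $n$ points in $\{-1,0,1\}^r$, with $r$ part of the input, whose Euclidean distances are pyramidal. Under ETH, for $k\ge3$, it cannot be done in time $2^{o(n)}$.*

PROOF. Take an instance of $(P_k,S\bar S)$ from Theorem 2, and put $\tau=1+d(E,E)$. We represent each unit $X$ by a vector $\hat X$.

For every pair $X\prec Y$ introduce $d(X,Y)$ coordinates in which $\hat X$ is 1, $\hat Y$ is $-1$, and all other vectors vanish. For each $X$ add coordinates in which $\hat X$ is 1 and the others vanish, until $\|\hat X\|^2=\tau$. The dimension is polynomially bounded. For $X\ne Y$,
$$\|\hat X-\hat Y\|^2=2\tau+2d(X,Y),$$
so the distances are pyramidal. The Ward error of a cluster is
$$\frac1{2|C|}\sum_{X,Y\in C}\|\hat X-\hat Y\|^2=\tau(|C|-1)+\frac{d(C,C)}{|C|}.$$
Hence the Ward criterion differs from $S\bar S$ by the constant $\tau(n-k)$. □

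**5. Almost Convex Clusterings.** We now show that, unless P = NP, Theorem 2 cannot be strengthened to hardness of approximation within a constant factor. In this section all instances are unweighted, and we identify $E$ with $\{1,\dots,n\}$.

LEMMA 5. *Let $d$ be pyramidal and let $C,C'\subseteq E$. If $|C'\cap J|\le\lambda|C\cap J|$ for every initial and every final interval $J$, then $d(C',C')\le\lambda^2d(C,C)$.*

PROOF. For fixed $X$, the function $d(X,\cdot)$ is nonincreasing up to $X$, vanishes at $X$, and is nondecreasing afterwards. It is therefore a nonnegative combination of indicators of initial and final intervals. Thus $d(\{X\},C')\le\lambda\,d(\{X\},C)$. Summing over $X\in C'$, and then over $X\in C$, gives
$$d(C',C')\le\lambda\,d(C',C)\le\lambda^2d(C,C).\qquad\square$$

THEOREM 4. *Let $2\le k\le n$ and $0<\varepsilon\le1$. In time $n^{O(k^2/\varepsilon)}$ one can list a family $\Phi\subseteq P_k$ with the following property. For every $\{C_1,\dots,C_k\}\in P_k$ there is $\{C'_1,\dots,C'_k\}\in\Phi$, with $O(k(k+\log n)/\varepsilon)$ runs, such that*
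$$|C'_i|=|C_i|\qquad\text{and}\qquad d(C'_i,C'_i)\le(1+\varepsilon)\,d(C_i,C_i)$$
*for all $i$ and all pyramidal $d$. Consequently, for fixed $k$, each pairwise criterion has a polynomial-time approximation scheme on unweighted pyramidal instances.*

PROOF. Put $q=2\lceil3/\varepsilon\rceil$. The *rank* of a unit is its position in its cluster, counted from the left. In each cluster $C$ *mark* the units of ranks $\lceil j|C|/q\rceil$, $j=1,\dots,q$. These include the *median*, of rank $\lceil|C|/2\rceil$, and the last unit.

A *segment* is a maximal interval of unmarked units. There are at most $kq$ segments, and each contains fewer than $|C|/q$ units of any cluster $C$.

An unmarked unit is *early* if it precedes the median of its cluster, and *late* otherwise. Its *level* is $\lfloor\log_{1+1/q}r\rfloor$, where $r$ is its rank if it is early, and its rank counted from the right if it is late. A *piece* is a maximal set of units with the same cluster, segment, and level. Each piece is wholly early or wholly late. Along one cluster the segment changes at most $kq$ times and the level $O(q\log n)$ times. So there are $O(kq(k+\log n))$ pieces in all.

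We now permute the cluster labels inside each segment, giving every piece consecutive positions. First come the late pieces, in the order of their last units. Then come the early pieces, in the order of their first units. Marked units keep their labels. The resulting clusters $C'$ have the old sizes, and the number of runs is as stated.

An early piece does not start further left than it did before. Indeed, each unit of the segment preceding its old first unit belongs either to a late piece or to an early piece with a smaller first unit. All such pieces are placed before it. Symmetrically, a late piece does not end further right than before.

We verify the hypothesis of Lemma 5 with $\lambda=1+2/q$. Let $J=[1,t]$. If $t$ is marked, then $|C'\cap J|=|C\cap J|$. Otherwise $t$ lies in a segment $I$, and there are two cases.

*Case 1.* The median of $C$ precedes $I$. Then $|C\cap J|\ge|C|/2$, and
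$$|C'\cap J|\le|C\cap J|+|C|/q\le\lambda|C\cap J|.$$

*Case 2.* The median of $C$ follows $I$. The pieces of $C$ in $I$ are early and keep their mutual order. If none of them now starts in $J$, then $|C'\cap J|\le|C\cap J|$. Otherwise take the last one that does, and let $r$ and $r'$ be its smallest and largest old ranks. Its old first unit lies in $J$, so $r\le|C\cap J|$. Since its units have the same level,
$$|C'\cap J|\le r'\le(1+1/q)\,r\le\lambda|C\cap J|.$$

Final intervals are treated symmetrically, since at least $|C|/2$ units of $C$ lie at or after its median. As $\lambda^2\le(1+\varepsilon/3)^2\le1+\varepsilon$, Lemma 5 gives the required inequality.

It remains to list the possible outcomes. The new clustering is determined by:

(a) the marked units and their labels;

(b) the numbers $|C_i\cap I|$ for all clusters and segments;

(c) the sequence of labels of the pieces in their new order.

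Indeed, (a) and (b) determine which ranks of each cluster lie in each segment, and hence the sizes of its successive pieces. Then (c) determines their positions. There are $n^{O(k^2q)}$ choices for (a) and (b), and $k^{O(kq(k+\log n))}\le n^{O(k^2q)}$ choices for (c). We obtain $\Phi$ by trying them all and discarding those that do not describe a member of $P_k$. The approximation scheme returns the best member of $\Phi$. □

The running time cannot be made polynomial in both $n$ and $1/\varepsilon$ unless P = NP. In the instances of Theorem 2 the criterion values are polynomially bounded and distinct values differ by at least $n^{-2k}$, so such a scheme would solve them exactly.

The number of runs cannot be improved either. The following example strengthens Theorem 2 of [3], whose optimal clustering has only three runs.

THEOREM 5. *For every $\varepsilon>0$ and every integer $t\ge2$ there is an unweighted pyramidal instance with $4t<n\le64t^2(1+4\varepsilon)^{4t}$ units in which every $\mathbf C\in P_2$ with at most $t$ runs satisfies*
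$$P(\mathbf C)>(1+\varepsilon)\min(P_2,P),\qquad P\in\{SS,MS\}.$$

PROOF. Put $m=4t$ and $\lambda=1+4\varepsilon$. Let $E$ consist of intervals $U_m,\dots,U_1,W,\{Z\}$, in this order, with $|U_i|=s_i$ and $|W|=y$, where
$$s_m=1,\qquad s_i=\lceil\lambda s_{i+1}\rceil,\qquad y=m\lceil\lambda\rceil s_1.$$
Then $s_i\le m\lambda^{m-1}$, so $n\le4m^2\lambda^m$.

Let $(a_i,b_i)=(\lambda,1)$ for odd $i$ and $(a_i,b_i)=(1,\lambda)$ for even $i$. For $X\in U_i$ and $Y\in W$ put
$$d(X,Y)=\frac{a_i}{s_iy},\qquad d(X,Z)=\frac{b_i}{s_i},\qquad d(Y,Z)=\frac{m\lambda}{y},$$
and let all other dissimilarities be zero. Pyramidality follows from $\lambda/s_i\le1/s_{i+1}$, $\lambda\le y$, and $m\lambda/y\le1/s_1$.

If $Z$ is joined with the odd intervals $U_i$ and $W$ with the even ones, both clusters have $D=m$. Hence $\min(P_2,SS)\le2m$ and $\min(P_2,MS)\le m$.

Now take any $\mathbf C\in P_2$. Let $\theta$ and $\theta_i$ be the fractions of $W$ and $U_i$ in the cluster of $Z$. Since $a_i\le\lambda$,
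$$\tfrac12SS(\mathbf C)\ge\theta m\lambda+\sum_{i=1}^m\bigl(\theta_ib_i+(1-\theta)(1-\theta_i)a_i\bigr)\ge\sum_{i=1}^m\bigl(\theta_ib_i+(1-\theta_i)a_i\bigr).$$
Every term of the last sum is at least 1. If $\mathbf C$ has at most $t$ runs, at least $t+1$ of the $2t$ intervals $U_{2j}\cup U_{2j-1}$ lie within one cluster. Each of these contributes a term equal to $\lambda$. Therefore
$$MS(\mathbf C)\ge\tfrac12SS(\mathbf C)\ge m+4\varepsilon(t+1)>(1+\varepsilon)m.\qquad\square$$

For fixed $\varepsilon$ and $t\to\infty$ these instances have $t\ge(1-o(1))(\ln n)/(16\varepsilon)$. So for $SS$ and $MS$ with two clusters and $0<\varepsilon\le1$, the number of runs needed in the worst case is $\Theta(\varepsilon^{-1}\log n)$ as $n\to\infty$. Since $\varepsilon$ may also be large in Theorem 5, clusterings with $o(\log n)$ runs guarantee no constant factor at all.

**6. Conclusion.** Combining the sum or the maximum with the four cluster errors of [3] gives eight criteria. Three of them were shown there to have convex solutions: the two diameter criteria and the sum of dissimilarities to representatives. The maximum of the errors with respect to representatives contains PARTITION, since with a single admissible representative at dissimilarity 1 from all units the error of $C$ is $w(C)$. We have proved that the remaining four are strongly NP-hard, even with two clusters and unit weights. Unless P = NP, the list of tractable criteria in [3] is therefore complete among these eight.

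For min-sum clustering of pyramidal dissimilarities we leave open the approximability with two clusters and arbitrary weights, and with unit weights and unbounded $k$. We also do not know whether $\sqrt n$ in Theorem 2(b) can be replaced by $n$.
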